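# Which Transitive Preferences Have Low Rank? Noisy Permutations Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank preference models were introduced by Rajkumar and Agarwal (2016), who showed that they include the Bradley-Terry-Luce and Thurstone models and exclude the noisy permutation (NP) model. We ask what else they exclude, when every link-transformed preference may be changed by a factor $1\pm\epsilon$. Under strong stochastic transitivity and the stochastic triangle inequality, the answer is that NP is the only obstruction. Let $w$ be the largest number of items whose pairwise gaps agree within a factor of two. For fixed accuracy and a bi-Lipschitz link, the rank needed lies between $\Omega(\log^2 w)$ and $O(\log^3 w)$, whatever the number of items $n$. More precisely, it is bounded on both sides in terms of the rank needed for NP itself on $w^{\Theta(1)}$ items.

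We then study the minimum gap, on which the guarantee for low-rank pairwise ranking depends. The best normalized gap is $\Theta(1/n)$ in rank two, and $\Theta(r/n)$ for strongly transitive preferences of rank $r$. For general transitive preferences of fixed rank $r$, we show that it is $n^{-\theta}$ with $r^{-1/2}/\log^2 r\lesssim\theta\lesssim r^{-1/3}$.

**Keywords:** Ranking; pairwise comparisons; stochastic transitivity; approximate rank.

## 1. Introduction

Models for pairwise comparisons are usually specified in one of two ways. One can impose inequalities on the probabilities $P_{ij}$ that item $i$ beats item $j$, as in the dueling bandits literature (Yue et al., 2012). Or one can describe each item by a few parameters. Rajkumar and Agarwal (2016) introduced a broad family of the second kind: the classes $\mathcal P^{\mathrm{LR}(\psi,r)}$ of preference matrices that have rank at most $r$ after a link function $\psi$ is applied. The Bradley-Terry-Luce (BTL) and Thurstone models have rank at most two in this sense. The noisy permutation (NP) model, in which the better item always wins with the same probability, has rank at least $n-1$. All three models satisfy the standard inequalities. Our question is the following: among preferences satisfying these inequalities, is there any obstruction to low rank other than NP?

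Exact rank is destroyed by tiny perturbations, so some error must be allowed. Additive error is poorly suited to ranking, since it can reverse every close comparison. We allow *relative* error: each link-transformed entry may be multiplied by a factor in $[1-\epsilon,1+\epsilon]$. This preserves the winner of every pair, and hence the disagreement of every ranking. It also nearly preserves the difficulty of every comparison.

Earlier approximation results for these matrices use weaker notions of error. Strongly transitive matrices are close to bounded rank in mean square (Chatterjee, 2015; Shah et al., 2015), but this holds for NP too. Random projections give additive entrywise approximations of logarithmic rank for certain latent variable models (Udell and Townsend, 2019; Budzinskiy, 2024). For the triangular sign matrix, which is NP up to scaling, the approximate rank is known to lie between $\log^2 n$ and $\log^3 n$ in order (Alon et al., 2013; Kashin et al., 2018). Rajkumar et al. (2022) study which tournaments arise from low-rank matrices. That concerns signs alone, and every transitive sign pattern occurs in rank two.

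The closest precedents are in metric geometry. Assouad (1983) embeds the square root of any doubling metric in bounded dimension with bounded distortion. Distortion $1+\epsilon$ is possible for the line (Kahane, 1981; Talagrand, 1992) and for doubling subsets of Euclidean space (Gottlieb and Krauthgamer, 2011). These results produce symmetric matrices of squared distances, whose signs are automatically correct. We need a skew-symmetric matrix, in which the errors from all scales together must never reverse a sign.

**Table 1:** Rank needed to represent or approximate a matrix, at fixed accuracy.

| Source | Matrices | Error | Rank |
|---|---|---|---|
| Rajkumar and Agarwal (2016) | BTL, Thurstone | none | $\le 2$ |
| Rajkumar and Agarwal (2016) | NP | none | $\ge n-1$ |
| Shah et al. (2015) | strongly transitive | mean square | $O(1)$ |
| Alon et al. (2013) | NP | entrywise | $\Omega(\log^2 n)$, $O(\log^3 n)$ |
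| **This work** | every metric preference matrix of width $w$ | relative, entrywise | $\Omega(\log^2 w)$, $O(\log^3 w)$ |

In this paper we show that one combinatorial quantity, the *NP-width* $w$, determines the rank up to a polynomial. We then turn to the minimum gap. The guarantee for the low-rank pairwise ranking (LRPR) algorithm of Rajkumar and Agarwal (2016) asks for a number of comparisons per pair proportional to the inverse square of this gap. For BTL with bounded log-odds the gap is $O(1/n)$, so the guarantee asks for $\Omega(n^3)$ comparisons in total. We show that in a sufficiently large constant rank this total can be $n^{1+\delta}$ for any $\delta>0$, and that in no constant rank can it be $n\,\mathrm{polylog}(n)$.

### 1.1. Summary of Contributions

- We characterize the metric preferences that have bounded rank up to relative error, by reducing the problem in both directions to NP (Theorem 8 and Corollary 9).
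- We construct transitive preferences of rank $r$ with gap $n^{-O(r^{-1/3})}$. These can be taken incoherent and well conditioned (Theorem 12 and Corollary 13).
- We show that every transitive preference matrix of rank $r$ has gap at most $O(\sqrt r)\,n^{-\Omega(1/(\sqrt r\log^2 r))}$ (Theorem 12). The standard volume and factorization-norm arguments give $O(n^{-1/r})$ and $O(\sqrt r/\log n)$, respectively.

### 1.2. Organization

Section 2 fixes notation and recalls background. Section 3 introduces NP-width, and Section 4 describes our construction. Section 5 states the main results. Proofs appear in the appendices.

## 2. Preliminaries and Background

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown.

### 2.1. Problem Setup

A preference matrix is a matrix $\mathbf P\in[0,1]^{n\times n}$, $n\ge2$, with $P_{ij}+P_{ji}=1$. Its *gaps* are $d_{ij}=d(i,j)=|P_{ij}-\frac12|$, and $P_{\min}=\min_{i\neq j}P_{ij}$. We assume there are no ties, so $d_{ij}>0$ for $i\ne j$.

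Links are continuous and strictly increasing, with $\psi(1-p)=-\psi(p)$. A link is *$\lambda$-regular for $\mathbf P$* if, for some $L>0$,
$$\frac L\lambda|p-q|\le|\psi(p)-\psi(q)|\le L|p-q|\qquad\forall p,q\in[P_{\min},1-P_{\min}].$$
The linear link $2p-1$ is 1-regular. The logit and probit links are $\lambda$-regular with $\lambda$ depending only on $P_{\min}>0$.

**Definition 1 (Relative rank)** *For a skew-symmetric matrix $\mathbf M$ and $\epsilon\in(0,1)$, let $\mathrm{rk}_\epsilon(\mathbf M)$ be the least rank of a skew-symmetric matrix $\mathbf A$ with $|A_{ij}-M_{ij}|\le\epsilon|M_{ij}|$ for all $i,j$.*

For the logit link, $\mathrm{rk}_\epsilon(\psi(\mathbf P))\le r$ says that some member of $\mathcal P^{\mathrm{LR}(\psi,r)}$ matches all the log-odds of $\mathbf P$ within a factor $1\pm\epsilon$. We also define
$$\mathrm{gap}(\mathbf M)=\frac{\min_{i\ne j}|M_{ij}|}{\max_{i,j}|M_{ij}|}.$$

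### 2.2. Classes of Preference Matrices

We write $\mathcal P^{\mathrm{ST}}$ for the stochastically transitive matrices, and always label their items so that $P_{ij}>\frac12$ for $i<j$. Two further standard conditions (Yue et al., 2012) require, for all $i<j<k$:

- *strong stochastic transitivity* (SST): $d_{ik}\ge\max(d_{ij},d_{jk})$;
- the *stochastic triangle inequality* (STI): $d_{ik}\le d_{ij}+d_{jk}$.

When both hold, $d$ is a metric. We then call $\mathbf P$ a *metric preference matrix* and write $\mathbf P\in\mathcal P^{\mathrm{Met}}$. This class contains the BTL, Thurstone and NP models.

### 2.3. Approximating the Noisy Permutation Model

Let $\mathbf T_N$ be the $N\times N$ matrix with entries $\mathrm{sgn}(j-i)$, and put
$$\rho(N,\delta)=\mathrm{rk}_\delta(\mathbf T_{\lceil N\rceil}).$$
This is the relative rank of NP on $\lceil N\rceil$ items under any link with finite values.

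Hilbert's inequality (Hardy et al., 1952) states that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has operator norm at most $\pi$. By duality with the nuclear norm, every skew-symmetric $\mathbf A$ satisfies
$$\sum_{i<j}\frac{A_{ij}}{j-i}\le\frac\pi2\|\mathbf A\|_*.\tag{1}$$
The next lemma collects known bounds. Its short proof is included for completeness.

**Lemma 2** *Let $N\ge2$.*

*(i) If $\mathbf A\in\mathbb R^{N\times N}$ is skew-symmetric, has rank $r$, and is positive above the diagonal, then $\mathrm{gap}(\mathbf A)\le\pi\sqrt r/\log N$.*

*(ii) $\rho(N,\delta)\le C\delta^{-2}\log^3N$ for $\delta\in(0,1)$.*

## 3. NP-Width

An NP matrix is a transitive preference matrix whose gaps are all equal. We measure how large an approximate copy of one can be found.

**Definition 3 (NP-width)** *For a skew-symmetric $\mathbf M$ and $t>1$, let $w_t(\mathbf M)$ be the largest size of a set of items on which the off-diagonal values $|M_{ij}|$ are all within a factor $t$ of each other. The* NP-width *of $\mathbf P$ is $w(\mathbf P)=w_2\big((P_{ij}-\frac12)_{ij}\big)$.*

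Always $w(\mathbf P)\ge2$. Replacing the factor two by another constant changes the width only polynomially:

**Lemma 4** *If $\mathbf P$ satisfies SST and $\mathbf M=\psi(\mathbf P)$, then $w_{tt'}(\mathbf M)\le w_t(\mathbf M)\,w_{t'}(\mathbf M)$ for all $t,t'>1$.*

NP has width $n$. For a contrasting example, mix any number of BTL and Thurstone populations that agree on the order, with log-weights or scores in a fixed bounded interval. The mixture is metric, since SST and STI survive averaging. Its gaps are within constant factors of the differences of mean scores, so its width is bounded independently of $n$ and of the number of populations.

## 4. The Scale-Folding Construction

Fix $\mathbf P\in\mathcal P^{\mathrm{Met}}$ of width $w$ and a $\lambda$-regular link, scaled so that $L=1$. Put $\mathbf M=\psi(\mathbf P)$. We split $\mathbf M$ according to the size of the gap and approximate each piece using an approximation of NP. Adding these approximations would give a rank that grows with the number of scales. We therefore make widely separated scales share coordinates.

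Sharing coordinates with square-root weights is Assouad's idea. Here it creates large interactions between scales. We cancel their main part by terms that depend on only one of the two items, much as one lifts a rough path to the Heisenberg group (Lyons and Victoir, 2007). What remains would still accumulate on close pairs. To prevent this, we make each scale contribute *exactly* zero to all sufficiently close pairs.

**Scales.** Let $\chi(t)=2t-1$ on $[\frac12,1]$, $\chi(t)=2-t$ on $[1,2]$, and $\chi(t)=0$ elsewhere. Then
$$\mathbf M=\sum_{s\in2^{\mathbb Z}}\mathbf F_s,\qquad F_s(x,y)=M_{xy}\,\chi(d_{xy}/s),$$
and only finitely many terms are nonzero.

**Cells.** Given $u>0$, put $p_1=1$ and let $p_{a+1}$ be the first item after $p_a$ at distance more than $u$ from it. These *leaders* are the first items of consecutive intervals $Q_1,Q_2,\ldots$ that partition $[n]$. We call the intervals *$u$-cells*.

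**Lemma 5 (Cells)** *Each $u$-cell has diameter at most $u$. Let $x\in Q_a$ and $y\in Q_{a'}$. If $d_{xy}\le u$, then $|a-a'|\le1$. If $d_{xy}\le2^tu$ for an integer $t\ge1$, then $|a-a'|\le w^t$.*

**Lemma 6 (Smoothing)** *For each $h>0$ there is a row-stochastic matrix $\mathbf R^h$ such that $R^h(x,z)=0$ whenever $d_{xz}>2h$, and $\|R^h(x,\cdot)-R^h(y,\cdot)\|_1\le12d_{xy}/h$.*

**Shared coordinates.** Let $b$ be a positive integer, $\eta=2^{-b}$, and $N=3w^{2b}$. Index the coordinates $1,\dots,N$ of $\mathbb R^N$ modulo $N$. Write $e_a$ for the standard basis vectors and $\xi_j$ for the indicator vector of the residue class $j$ modulo 3.

Take a matrix attaining $\rho(2N,\eta^2)$ and keep its odd rows and even columns. Let $V\subseteq\mathbb R^N$ be spanned by the resulting rows together with $\xi_0,\xi_1,\xi_2$.

---

**Algorithm 1** Scale Folding

**Input:** Scales $s_1>\dots>s_{k^*}$ with $s_{k+1}=\eta^8s_k$. Put $u_k=\eta s_k$.

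For $k=1,\dots,k^*$, writing $s=s_k$ and $u=u_k$:

- **Partition.** Form the $u$-cells. Let $a(x)$ be the index of the cell containing $x$, and let $\hat x$ be its leader.
- **Smooth.** If $k=1$, put $\bar f=\bar g=0$. Otherwise put $R_k(x,\cdot)=R^{u_{k-1}/32}(\hat x,\cdot)$, and
$$\bar f(x)=\sum_zR_k(x,z)f_{k-1}(z),\qquad \bar g(x)=\sum_zR_k(x,z)g_{k-1}(z).$$
- **Approximate.** For each cell $a$, define $h_a\in\mathbb R^N$ by $h_a(j)=F_s(p_a,p_j)/s$ for all cells $j$ with $|j-a|\le w^{2b}$, and by zero at the remaining residues. Let $\tilde h_a$ be a closest vector in $V$ in the sup norm.
- **Correct.** Let $J_a\subseteq\{a-1,a,a+1\}$ index the cells at distance at most $u$ from $Q_a$. Choose $v_a=\tilde h_a+\sum_{j\in J_a}z_{aj}\xi_j$ so that
$$B_k(x,y)=s\langle v_{a(x)},e_{a(y)}\rangle+\sqrt s\,\langle v_{a(x)},\bar g(y)-\bar g(x)\rangle+\sqrt s\,\langle\bar f(x)-\bar f(y),e_{a(y)}\rangle\tag{2}$$
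vanishes whenever $a(y)\in J_{a(x)}$.
- **Update.** Put $f_k(x)=\bar f(x)+\sqrt s\,v_{a(x)}$ and $g_k(x)=\bar g(x)+\sqrt s\,e_{a(x)}$.

**Output:** $\mathbf A=\sum_k\mathbf W_k\mathbf B_k\mathbf W_k^\top$, where $\mathbf W_k=\mathbf R_{k^*}\cdots\mathbf R_{k+1}$ and $\mathbf W_{k^*}=\mathbf I$.

---

## 5. Analysis

The essential property of the construction is that neither its rank nor its error depends on the number of scales.

**Lemma 7 (Folding)** *If $b$ exceeds an absolute constant, then Algorithm 1 is well defined, $\mathrm{rank}(\mathbf A)\le\rho(2N,\eta^2)+5$, and*
$$\Big|A_{xy}-\sum_kF_{s_k}(x,y)\Big|\le C\eta\,d_{xy}\qquad\forall x,y.$$

### 5.1. Characterization of Low-Rank Metric Preferences

**Theorem 8 (Reduction to NP)** *Let $\mathbf P\in\mathcal P^{\mathrm{Met}}$ have NP-width $w$, and let $\psi$ be $\lambda$-regular for $\mathbf P$. Let $0<\epsilon\le\frac14$ and $\ell=\log(\lambda/\epsilon)$. Then*
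$$\rho\big(w^{c\epsilon/\ell},\,3\epsilon\big)\;\le\;\mathrm{rk}_\epsilon(\psi(\mathbf P))\;\le\;C\ell\;\rho\Big(w^{C\ell},\,\frac{c\,\epsilon^2}{\lambda^2\ell^2}\Big).$$
*Moreover,*
$$c\lambda^{-2}\log^2w\;\le\;\mathrm{rk}_\epsilon(\psi(\mathbf P))\;\le\;C(\lambda/\epsilon)^5\log^3w .$$

Both bounds hold for each individual matrix, and $n$ appears in neither. Any improvement of the exponents 2 or 3 for NP, valid at every fixed accuracy, transfers to all metric preferences.

**Corollary 9 (NP is the only obstruction)** *Let $\mathcal F$ be a family of metric preference matrices, of any sizes, with $P_{\min}$ bounded away from zero. Let $\psi$ be the logit or probit link. The following are equivalent:*

*(i) For some $\epsilon\in(0,1)$, $\mathrm{rk}_\epsilon(\psi(\mathbf P))$ is bounded on $\mathcal F$.*

*(ii) For every $\epsilon\in(0,1)$, $\mathrm{rk}_\epsilon(\psi(\mathbf P))$ is bounded on $\mathcal F$.*

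*(iii) For some $\delta>0$ and some $k$, no member of $\mathcal F$ has $k$ items whose gaps agree within a factor $1+\delta$.*

In particular, the property does not depend on which of the two links is used, and the mixtures in Section 3 have it. Neither defining condition of $\mathcal P^{\mathrm{Met}}$ can be dropped from Theorem 8:

**Proposition 10** *For every $n\ge2$, there is a matrix $\mathbf P\in\mathcal P^{\mathrm{ST}}$ satisfying SST, and another satisfying STI, each with $w(\mathbf P)=2$ and $\mathrm{rk}_{1/2}(\psi(\mathbf P))\ge\lfloor n/2\rfloor$ under the linear link.*

### 5.2. The Minimum Gap of Low-Rank Transitive Preferences

Let $\Delta(n,r)$ be the supremum of $\mathrm{gap}(\psi(\mathbf P))$ over $n$-item matrices in $\mathcal P^{\mathrm{LR}(\psi,r)}\cap\mathcal P^{\mathrm{ST}}$. Define $\Delta^{\mathrm{SST}}(n,r)$ in the same way with SST imposed. By rescaling, neither quantity depends on $\psi$. In the familiar cases the gap decays linearly:

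**Proposition 11** *For $2\le r\le n$,*
$$\frac1{n-1}\le\Delta(n,2)\le\frac4{n-1},\qquad\frac r{9n}\le\Delta^{\mathrm{SST}}(n,r)\le\frac{2r}{n-1}.$$

The full transitive class behaves differently. The next result assumes neither SST nor STI.

**Theorem 12 (Gap in rank $r$)** *For all $n,r\ge2$,*
$$c\,n^{-C/r^{1/3}}\;\le\;\Delta(n,r)\;\le\;C\sqrt r\;n^{-c/(\sqrt r\log^2r)}.$$

The lower bound comes from applying Theorem 8 to $\mathrm{sgn}(j-i)|j-i|^\theta$. A geometric relative is the existence of vertical curves of dimension greater than two in the Heisenberg group (Antonelli and Young, 2024). The upper bound combines (1) with two borrowed tools: the Gaussian rounding in Rothvoß's (2014) proof of Lovett's (2016) communication bound, and an Erdős–Hajnal argument that turns sparse pairs of sets into one sparse set (see Fox and Sudakov, 2008).

**Remark 1** *The approximation in Theorem 8 is always transitive, but it cannot be required to satisfy SST. By Proposition 11, an SST approximation of $\mathrm{sgn}(j-i)|j-i|^\theta$ with relative error $\frac14$ has rank $\Omega(n^{1-\theta})$. Without that requirement, rank $O(\theta^{-3})$ suffices.*

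We now apply these bounds to Theorem 13 of Rajkumar and Agarwal (2016). Fix the rank, the target disagreement and the ranking subroutine. Up to factors depending on the incoherence parameters $\mu_0,\mu_1$ and the condition number $\kappa$, that theorem asks for $m\asymp n\log n$ pairs and
$$K\asymp\log n\cdot\max\big(L^2/\Delta_{\min}^2,\;L^2/\Sigma_{\min}^2,\;1/P_{\min}^2\big)$$
comparisons per pair. Here $\Delta_{\min}=\min_{i\ne j}|\psi(P_{ij})|$, $\Sigma_{\min}$ is the least nonzero singular value of $\psi(\mathbf P)/n$, and $L$ is a Lipschitz constant of $\psi$ on $[P_{\min}/2,1-P_{\min}/2]$. The suppressed factors are bounded below.

**Corollary 13 (Total number of comparisons in the LRPR guarantee)**

*(i) In fixed rank $r$, these conditions force $mK=\Omega\big(n^{1+c/(\sqrt r\log^2r)}\big)$. They force $mK=\Omega(n^3)$ if $r=2$ or if $\mathbf P$ satisfies SST.*

*(ii) For every $\theta\in(0,1]$ there is $r\le C\theta^{-3}$ such that, for all large $n$, some $n$-item matrix in $\mathcal P^{\mathrm{LR}(\mathrm{logit},r)}\cap\mathcal P^{\mathrm{ST}}$ meets the conditions with $mK=O(n^{1+2\theta}\log^2n)$.*

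Part (i) concerns the hypotheses of that guarantee. It is not a lower bound for all ranking algorithms.

## 6. Conclusion

Among metric preferences, bounded rank up to relative error is equivalent to the absence of large approximate noisy permutations. Among all transitive preferences, fixed rank forces a polynomially small gap, with an exponent that tends to zero polynomially in the rank. Two quantitative questions are not settled here. One is the exponent between 2 and 3 in Theorem 8, which we have reduced to the existing problem for the triangular matrix. The other is the exponent between $\frac13$ and $\frac12$ in Theorem 12.

## Appendix A. Proof of Lemma 2

**Proof** (i) Normalize $\max|A_{ij}|=1$. Then $\|\mathbf A\|_*\le\sqrt r\|\mathbf A\|_F\le\sqrt rN$. Also
$$\sum_{i<j}\frac1{j-i}=N\sum_{t=2}^N\frac1t\ge\frac12N\log N.$$
Now apply (1).

(ii) Place the items in order at the leaves of a binary tree of depth $\lceil\log_2N\rceil$. Let $\mathbf u_i$ indicate the ancestors at which the path to $i$ turns left, and let $\mathbf v_j$ indicate those at which the path to $j$ turns right. Then $\langle\mathbf u_i,\mathbf v_j\rangle=\mathbf 1(i<j)$, and all squared norms are $O(\log N)$.

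By the lemma of Johnson and Lindenstrauss (1984), any $2N$ vectors of norm at most one can be mapped to dimension $O(\gamma^{-2}\log N)$ while changing inner products by at most $\gamma$. Taking $\gamma=c\delta/\log N$ gives a matrix of rank $O(\delta^{-2}\log^3N)$ within $\delta/2$ of $\mathbf 1(i<j)$ in each entry. Subtract its transpose. ■

## Appendix B. Proofs of Lemmas 4, 5 and 6

**Proof of Lemma 4** Consider a set on which all off-diagonal $|M_{ij}|$ lie in $[\alpha,tt'\alpha]$. Partition it greedily into cells as in Section 4, using $|\mathbf M|$ in place of $d$ and threshold $t\alpha$. By SST, values within a cell lie in $[\alpha,t\alpha]$, and values between leaders lie in $(t\alpha,tt'\alpha]$. So there are at most $w_{t'}$ cells, each of size at most $w_t$. ■

**Proof of Lemma 5** For $x<y$ in $Q_a$, SST gives $d_{xy}\le d(p_a,y)\le u$. Now let $x\in Q_a$ and $y\in Q_{a'}$ with $a<a'$. The leaders $p_{a+1},\dots,p_{a'}$ lie between $x$ and $y$, so their pairwise gaps lie in $(u,d_{xy}]$. If $d_{xy}\le u$, there is at most one such leader. If $d_{xy}\le2^tu$, there are at most $w^t$, by Lemma 4. ■

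**Proof of Lemma 6** Form the $h$-cells and put $\phi_a(x)=\max(0,1-d(x,Q_a)/h)$. Each $\phi_a$ is $(1/h)$-Lipschitz. At any $x$, one of these functions equals one, and at most three are nonzero by Lemma 5. Hence $\|\phi(x)\|_1\ge1$ and $\|\phi(x)-\phi(y)\|_1\le6d_{xy}/h$.

Set $R^h(x,p_a)=\phi_a(x)/\|\phi(x)\|_1$, with all other entries zero. Normalizing at most doubles the $\ell_1$ distance. If $\phi_a(x)>0$, then $d(x,p_a)\le2h$. ■

## Appendix C. Proof of Lemma 7

**Proof** All constants below are independent of $b$ and $k$, and we take $\eta$ small enough in terms of them.

**Step 1: A single scale.** Put $D_{xy}=P_{xy}-\frac12$. For $y<y'$,
$$0\le D_{xy'}-D_{xy}\le2d_{yy'}.$$
Indeed, if $x$ lies between $y$ and $y'$, the difference is $d_{xy}+d_{xy'}$, and SST applies. Otherwise it is $|d_{xy'}-d_{xy}|$ by SST, and STI applies.

We have $F_s(x,y)=\Phi(D_{xy})$, where $\Phi(t)=\psi(\frac12+t)\chi(|t|/s)$. The function $\Phi$ is 5-Lipschitz, is bounded by $2s$ in absolute value, and vanishes unless $s/2<|t|<2s$. So $F_s$ is 10-Lipschitz in each argument, and each of its rows has total variation at most $15s$. With $u=\eta s\le s/8$, this gives
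$$d_{xx'},\,d_{yy'}\le u\quad\Longrightarrow\quad|F_s(x',y')-F_s(x,y)|\le20u\,\mathbf 1(d_{xy}>s/4),\tag{3}$$
because both values vanish when $d_{xy}\le s/4$.

It also follows that $\|h_a\|_\infty\le2$ and that $h_a$ has total variation at most 19 around the cycle of residues. The space $V$ contains the constants. Since $(\mathbf T_{2N})_{2i-1,2j}=2\cdot\mathbf 1(j\ge i)-1$, it approximates every step function $j\mapsto\mathbf 1(j\ge i)$ within $\eta^2/2$. Expanding $h_a$ in step functions gives
$$\|\tilde h_a-h_a\|_\infty\le10\eta^2.\tag{4}$$

**Step 2: The induction.** We show by induction on $k$ that the correction can be made, and that
$$\|f_k(x)-f_k(y)\|_\infty,\ \ \|g_k(x)-g_k(y)\|_1\;\le\;8\sqrt{s_k}\,(1+d_{xy}/u_k)^{3/4}.\tag{5}$$
Write $s=s_k$ and $u=u_k$. We first claim that
$$\|\bar f(x)-\bar f(y)\|_\infty,\ \ \|\bar g(x)-\bar g(y)\|_1\;\le\;C\eta^2\sqrt s\,(1+d_{xy}/u)^{3/4}.\tag{6}$$
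This is trivial for $k=1$. For $k>1$, put $t=d(\hat x,\hat y)/u_{k-1}$. By Lemma 6, the distributions $R_k(x,\cdot)$ and $R_k(y,\cdot)$ are at total variation distance at most $C\min(1,t)$. The union of their supports has diameter at most $(t+1)u_{k-1}$. By (5) at level $k-1$, both quantities on the left of (6) are therefore at most
$$C\sqrt{s_{k-1}}\,\min(1,t)\,(2+t)^{3/4}\le C\sqrt{s_{k-1}}\;t^{3/4}.$$
Now $\sqrt{s_{k-1}}=\eta^{-4}\sqrt s$ and $t\le2\eta^8(1+d_{xy}/u)$, which proves (6).

The functions $\bar f$ and $\bar g$ are constant on $u$-cells. So $B_k(x,y)$ depends only on the cells of $x$ and $y$, and the correction step asks that $B_k(p_a,p_j)=0$ for $j\in J_a$. For such $j$ we have $d(p_a,p_j)\le3u\le s/2$, and hence $h_a(j)=0$.

The elements of $J_a$ are distinct modulo 3. After division by $s$, the equations for $\mathbf z=(z_{aj})_{j\in J_a}$ therefore take the form $(\mathbf I+\mathbf E)\mathbf z=\mathbf y$, where
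$$E_{jj'}=\frac{\langle\xi_{j'},\bar g(p_j)-\bar g(p_a)\rangle}{\sqrt s},\qquad
y_j=-\tilde h_a(j)-\frac{\langle\tilde h_a,\bar g(p_j)-\bar g(p_a)\rangle+\langle\bar f(p_a)-\bar f(p_j),e_j\rangle}{\sqrt s}.$$
By (4) and (6), all entries of $\mathbf E$ and $\mathbf y$ are $O(\eta^2)$. The system has at most three unknowns, so for small $\eta$ it has a unique solution, of size $O(\eta^2)$. Thus
$$\|v_a-h_a\|_\infty\le C\eta^2,\qquad\|v_a\|_\infty\le3,\qquad B_k(x,y)=0\ \text{ if }d_{xy}\le u.\tag{7}$$
The update adds at most $6\sqrt s$ to the differences in (6). This proves (5) once $C\eta^2\le2$.

**Step 3: Rank.** Put $G_k(x,y)=\langle f_k(x),g_k(y)\rangle$. Expanding and comparing with (2),
$$G_k(x,y)=\langle\bar f(x),\bar g(y)\rangle+B_k(x,y)+\sqrt s\,\langle v_{a(x)},\bar g(x)\rangle+\sqrt s\,\langle\bar f(y),e_{a(y)}\rangle.$$
Work modulo matrices with entries of the form $\alpha(x)+\beta(y)$. Then $\mathbf G_1\equiv\mathbf B_1$, and $\mathbf G_k\equiv\mathbf R_k\mathbf G_{k-1}\mathbf R_k^\top+\mathbf B_k$ for $k>1$. That form is preserved by $\mathbf X\mapsto\mathbf R_k\mathbf X\mathbf R_k^\top$, because $\mathbf R_k$ is row-stochastic. Hence $\mathbf A\equiv\mathbf G_{k^*}$. Since $f_{k^*}$ takes values in $V$,
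$$\mathrm{rank}(\mathbf A)\le\dim V+2\le\rho(2N,\eta^2)+5.$$

**Step 4: Error at one level.** Define
$$\omega_s(t)=\min\big(t,\;(s/\eta)^{1/4}t^{3/4}\big),$$
and write $d=d_{xy}$. We claim that
$$|B_k(x,y)-F_s(x,y)|\le C\eta\,\omega_s(d)\,\mathbf 1(d>u).\tag{8}$$
Both terms on the left vanish if $d\le u$. If $d>u$, then (2), (6) and (7) give
$$|B_k(x,y)-s\,h_{a(x)}(a(y))|\le C\eta^2s\,(d/u)^{3/4}=C\eta\,u^{1/4}d^{3/4}\le C\eta\,\omega_s(d).$$
There are now two cases.

- If $d\le s/\eta=2^{2b}u$, then $|a(x)-a(y)|\le w^{2b}$ by Lemma 5. So $s\,h_{a(x)}(a(y))=F_s(\hat x,\hat y)$. By (3), this is within $80\eta d=80\eta\,\omega_s(d)$ of $F_s(x,y)$.
- If $d>s/\eta$, then $F_s(x,y)=0$, while $|s\,h_{a(x)}(a(y))|\le2s\le2\eta\,\omega_s(d)$.

This proves (8).

**Step 5: Summing over levels.** A transition of $\mathbf R_j$ moves an item by at most $u_j+u_{j-1}/16\le u_{j-1}/8$. So a transition of $\mathbf W_k$ moves it by at most $u_k/4$. The $(x,y)$ entry of $\mathbf W_k\mathbf B_k\mathbf W_k^\top$ is thus an average of values $B_k(x',y')$ with $d_{xx'},d_{yy'}\le u_k/4$.

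If $d\le u_k/2$, all these values vanish by (7), and so does $F_{s_k}(x,y)$. Otherwise $d_{x'y'}\le2d$. Use (8) at $(x',y')$ and then (3), noting that $\omega_s(2d)\le2\omega_s(d)$ and $u\,\mathbf 1(d>s/4)\le4\eta\,\omega_s(d)$. We obtain
$$\big|(\mathbf W_k\mathbf B_k\mathbf W_k^\top)_{xy}-F_{s_k}(x,y)\big|\le C\eta\,\omega_{s_k}(d)\,\mathbf 1(d>u_k/2).$$
Let $k_0$ be the first level with $d>u_{k_0}/2$; if there is none, the error is zero. We have $\omega_{s_{k_0}}(d)\le d$. For $j\ge1$ we have $s_{k_0+j}/\eta\le2\eta^{8j-2}d$, so $\omega_{s_{k_0+j}}(d)\le(2\eta^{8j-2})^{1/4}d$. The sum over all levels is $O(d)$, which proves the lemma. ■

## Appendix D. Proofs of Theorem 8 and Corollary 9

**Proof of Theorem 8** Normalize $L=1$, so that $d_{xy}/\lambda\le|M_{xy}|\le d_{xy}$.

*Upper bounds.* Split the scales $2^j$ into $8b$ classes according to $j$ modulo $8b$. Each class is a geometric progression with ratio $\eta^8$. Apply Lemma 7 to a finite stretch of each class that contains all its nonzero terms. Add the outputs and take the skew-symmetric part. The result has rank at most
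$$16b\,\big(\rho(6w^{2b},4^{-b})+5\big),$$
and differs from $M_{xy}$ by at most $Cb2^{-b}\lambda|M_{xy}|$.

Take $b$ to be the least positive integer with $2^b/b\ge C_0\lambda/\epsilon$, for a large absolute constant $C_0$. Then the relative error is at most $\epsilon$, while $b\le C\ell$ and $2^{-b}\ge c\epsilon/(\lambda\ell)$. This gives the first upper bound. Lemma 2(ii) bounds it by $C(\lambda/\epsilon)^4\ell^8\log^3w$, which gives the second.

*Lower bounds.* Let $\mathbf A$ attain $\mathrm{rk}_\epsilon(\mathbf M)$. Regularity gives $w_{2\lambda}(\mathbf M)\ge w$. By Lemma 4,
$$w_{1+\epsilon}(\mathbf M)\ge w^{1/q},\qquad q=\Big\lceil\frac{\log(2\lambda)}{\log(1+\epsilon)}\Big\rceil\le\frac{C\ell}\epsilon.$$
On a set attaining $w_{1+\epsilon}(\mathbf M)$, a multiple of $\mathbf A$ has all entries above the diagonal in $[1-\epsilon,(1+\epsilon)^2]$. It therefore approximates the triangular sign matrix within $3\epsilon$. This gives the first lower bound.

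On a set attaining $w(\mathbf P)$, the restriction of $\mathbf A$ has gap at least $(1-\epsilon)/(4\lambda)$. Lemma 2(i) then gives, for every $\epsilon\in(0,1)$,
$$\mathrm{rk}_\epsilon(\mathbf M)\ge\Big(\frac{(1-\epsilon)\log w}{4\pi\lambda}\Big)^2.\tag{9}$$
This gives the second lower bound. ■

**Proof of Corollary 9** One value of $\lambda$ works throughout $\mathcal F$. By Lemma 4, (iii) is equivalent to boundedness of $w(\mathbf P)$ on $\mathcal F$. So (iii) implies (ii) by Theorem 8, and (i) implies (iii) by (9). Clearly (ii) implies (i). ■

## Appendix E. Proof of Proposition 10

**Proof** Let $k=\lfloor n/2\rfloor$ and $t>3^kk!$. Take $d_{ij}=\alpha t^{(j-i)^2}$ or $d_{ij}=\alpha t^{-(j-i)^2}$ for $i<j$, with $\alpha>0$ small. The first choice satisfies SST and the second satisfies STI. In both, any three items have two gaps whose ratio exceeds two, so $w=2$.

Consider rows $1,\dots,k$ and columns $k+1,\dots,2k$. By the rearrangement inequality, $\sum_i(\sigma(i)-i)^2$ has a unique maximizer and a unique minimizer among bijections $\sigma$ from these rows to these columns. So in either case one term of the determinant exceeds every other in magnitude by a factor of at least $t$. A relative perturbation of size $\frac12$ changes these ratios by a factor of at most $3^k$. The leading term still exceeds the sum of the rest, and the block stays nonsingular. ■

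## Appendix F. Proof of Proposition 11

We use a standard consequence of Cramer's rule. If columns forming a basis of the column space are chosen to have maximal volume, then every column is a combination of them with coefficients in $[-1,1]$.

**Proof** In the upper bounds, normalize $\max|M_{ij}|=1$.

*Rank two.* The lower bound is attained by $M_{ij}=j-i$. For the upper bound, write $M_{ij}=\det(\mathbf v_i,\mathbf v_j)$ with $\mathbf v_i\in\mathbb R^2$. Choose coordinates in which a pair of determinant one is the standard basis. Then every $\mathbf v_i$ lies in $[-1,1]^2$. By transitivity, the vectors are in counterclockwise order in a half-plane. The triangles $(0,\mathbf v_i,\mathbf v_{i+1})$ thus have disjoint interiors and total area at most 2. Hence $\sum_iM_{i,i+1}\le4$.

*SST.* Let $J$ index a column basis of maximal volume. Then
$$M_{i,i+1}=M_{i,i+1}-M_{i+1,i+1}\le\sum_{j\in J}|M_{ij}-M_{i+1,j}|.$$
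Under SST every column is monotone, so summing over $i$ gives $\sum_iM_{i,i+1}\le2r$.

For the lower bound, the case $r=2$ is covered by $M_{ij}=j-i$. For $r\ge3$, put $q=r-2$ and
$$M_{ij}=\lfloor(j-i)/q\rfloor+\lceil(j-i)/q\rceil .$$
This is an odd nondecreasing function of $j-i$, so SST holds. It equals $2(j-i)/q$ plus a $q$-periodic function of $j-i$, so the rank is at most $q+2$. Its entries above the diagonal lie in $[1,3n/q]$, and $q\ge r/3$. ■

## Appendix G. Proof of Theorem 12

**Proof of the lower bound** For $\theta\in(0,1]$, let
$$M^\theta_{ij}=\mathrm{sgn}(j-i)\,(|j-i|/n)^\theta.$$
This is the image of a metric preference matrix under the linear link. Among any $k$ items, the largest gap is at least $(k-1)^\theta$ times the smallest, so $w\le2^{1/\theta}+1$. Theorem 8 gives $\mathrm{rk}_{1/4}(\mathbf M^\theta)\le C_1\theta^{-3}$ for an absolute constant $C_1$. The approximating matrix is positive above the diagonal and has gap at least $\frac35n^{-\theta}$.

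If $r\ge C_1$, take $\theta=(C_1/r)^{1/3}$. Otherwise use $\Delta(n,r)\ge1/n$. ■

For the upper bound, let $\mathbf M$ be skew-symmetric, of rank at most $r$, and positive above the diagonal. For $S\subseteq[n]$, write $\mathbf M_S$ for the principal submatrix. Let $\Gamma(S)$ be the least $\Gamma$ such that $M_{ij}=\Gamma\langle\mathbf u_i,\mathbf v_j\rangle$ on $S\times S$ for some vectors of norm at most one. By adding coordinates, these may be taken to be unit vectors. Note that $|M_{ij}|\le\Gamma(S)$ on $S\times S$, that $\|\mathbf M_S\|_*\le|S|\,\Gamma(S)$, and that $\Gamma$ does not increase on passing to subsets.

We will halve $\Gamma$ at the cost of shrinking $S$ by a factor $\exp(O(\sqrt r\log^2r))$. This takes three lemmas.

**Lemma 14** *Every nonempty $S$ has a subset $S'$ with $|S'|\ge|S|/2$ and $\Gamma(S')\le4\sqrt r\,\|\mathbf M_S\|_F/|S|$.*

**Proof** The singular value decomposition gives $M_{ij}=\langle\mathbf u_i,\mathbf v_j\rangle$ on $S\times S$, with
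$$\sum_i\|\mathbf u_i\|^2=\sum_i\|\mathbf v_i\|^2=\|\mathbf M_S\|_*\le\sqrt r\,\|\mathbf M_S\|_F.$$
By Markov's inequality, at least half the items have $\|\mathbf u_i\|^2+\|\mathbf v_i\|^2\le4\|\mathbf M_S\|_*/|S|$. ■

Fix $\tau,\delta\in(0,\frac12]$, and call a pair $(i,j)$ *heavy* if $|M_{ij}|>\tau$. Put $\alpha=\exp(-C_2\tau^{-1}\log(1/\delta))$ for a sufficiently large absolute constant $C_2$.

**Lemma 15** *If $\Gamma(S)\le1$ and $|S|\ge1/\alpha$, then $S$ contains disjoint sets $X,Y$, each of size at least $\alpha|S|$, such that at most a $\delta$ fraction of $X\times Y$ is heavy.*

**Proof** Keep $2^p\ge|S|/2$ items of $S$ and relabel them consecutively. For $0\le j<p$, divide them into $2^j$ consecutive intervals of equal length. Let $m_j$ be the average, over these intervals, of the mean of $\mathbf M$ on (left half) $\times$ (right half).

The pairs counted at level $j$ contribute at least $2^pm_j/4$ to the left side of (1). Different levels count different pairs, and all terms are positive. Hence $\sum_jm_j\le2\pi$.

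Put $J=\lceil8\pi/\tau\rceil$, which is at most $p$ by the choice of $\alpha$. Some $j<J$ has $m_j\le\tau/4$. So there are intervals $X_0$ and $Y_0$, with $X_0$ before $Y_0$ and each of size at least $2^{-J-1}|S|$, on whose product $\mathbf M$ has mean at most $\tau/4$. These entries are positive, so at least half of them are at most $\tau/2$.

Write $M_{ij}=\langle\mathbf u_i,\mathbf v_j\rangle$ with unit vectors. Draw $t=\lceil(\pi/\tau)\log(4/\delta)\rceil$ independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_t$, and set
$$X=\{i\in X_0:\langle\mathbf u_i,\mathbf g_l\rangle\ge0\ \ \forall l\},\qquad Y=\{j\in Y_0:\langle\mathbf v_j,\mathbf g_l\rangle\le0\ \ \forall l\}.$$
A pair $(i,j)\in X_0\times Y_0$ lies in $X\times Y$ with probability $q(M_{ij})^t$, where $q(z)=\arccos(z)/(2\pi)$. The function $q$ is decreasing, $q(\tau/2)\ge\frac16$, and $q(\tau)/q(\tau/2)\le1-\tau/\pi$. If $H$ is the number of heavy pairs in $X\times Y$, then
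$$\mathbb E\big[\,|X||Y|-H/\delta\,\big]\ge|X_0||Y_0|\,q(\tau/2)^t\Big(\frac12-\frac{(1-\tau/\pi)^t}{\delta}\Big)\ge\frac{6^{-t}}4\,|X_0||Y_0|.$$
Take an outcome that attains at least this value. It has $H\le\delta|X||Y|$, and both $|X|$ and $|Y|$ are at least $6^{-t}2^{-J-3}|S|\ge\alpha|S|$. ■

**Lemma 16** *Let $j\ge0$ and $k\ge1$ be integers. If $\Gamma(S)\le1$ and $|S|\ge k(2/\alpha)^j$, then $S$ contains a set $U$ of size $2^jk$ such that at most a $2^{-j}+4\delta$ fraction of $U\times U$ is heavy.*

**Proof** We use induction on $j$. The case $j=0$ is trivial. For $j\ge1$, take $X,Y$ from Lemma 15.

At least half the items of $X$ form heavy pairs with at most a $2\delta$ fraction of $Y$. Apply the induction hypothesis to these items to obtain $U_1$. Then at least half the items of $Y$ form heavy pairs with at most a $4\delta$ fraction of $U_1$. Apply the hypothesis to these items to obtain $U_2$. The heavy fraction for $U=U_1\cup U_2$ is at most
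$$\tfrac12\big(2^{-(j-1)}+4\delta\big)+\tfrac12\cdot4\delta=2^{-j}+4\delta.\qquad\blacksquare$$

**Proof of the upper bound** Choose
$$\tau=\frac1{16\sqrt r},\qquad\delta=\frac1{1024r},\qquad j=\lceil\log_2(256r)\rceil,\qquad Z=4(2/\alpha)^j\le e^{C\sqrt r\log^2r}.$$
Suppose $|S|\ge Z$, and rescale $\mathbf M$ so that $\Gamma(S)=1$. Lemma 16 with $k=\lfloor|S|(\alpha/2)^j\rfloor$ gives a set $U$ of size at least $2|S|/Z$ with
$$\frac{\|\mathbf M_U\|_F^2}{|U|^2}\le\tau^2+2^{-j}+4\delta\le\frac1{64r}.$$
Lemma 14 then gives a subset of size at least $|S|/Z$ on which $\Gamma\le\frac12$. So every set of size at least $Z$ has a subset of relative size at least $1/Z$ on which $\Gamma$ is at most half as large.

Now normalize $\max|M_{ij}|=1$. We may assume $n\ge4$. By Lemma 14, some set of size at least $n/2$ has $\Gamma\le4\sqrt r$. Apply the halving step $t=\lfloor\log(n/4)/\log Z\rfloor$ times. At least two items remain, and therefore
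$$\mathrm{gap}(\mathbf M)\le4\sqrt r\,2^{-t}\le C\sqrt r\;n^{-c/(\sqrt r\log^2r)}.\qquad\blacksquare$$

## Appendix H. Proof of Corollary 13

**Proof** (i) Since $|\psi(P_{ij})|\le L/2$, we have $L/\Delta_{\min}\ge2/\mathrm{gap}(\psi(\mathbf P))$. Hence $mK=\Omega(n/\mathrm{gap}(\psi(\mathbf P))^2)$. Apply Theorem 12 and Proposition 11.

(ii) For each $N$, let $\mathbf A^{(N)}$ be the approximation of the $N$-item matrix $\mathbf M^\theta$ from Appendix G, of rank at most $r_0=\lfloor C_1\theta^{-3}\rfloor$. A column basis of maximal volume gives
$$A^{(N)}_{ij}=\sum_{a\le r_0}f^N_a(i)\,g^N_a(j),\qquad|f^N_a|\le\tfrac54,\quad|g^N_a|\le1.$$
View these factors as step functions on $[0,1]$, and pass to a subsequence along which they all converge weakly in $L^2$. The limits define a kernel $A(x,y)=\sum_af_a(x)g_a(y)$ of some rank $r\le r_0$. Its integral over any product of intervals is the limit of the corresponding integrals for $\mathbf A^{(N)}$.

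Divide $[0,1]$ into $n$ equal intervals $I_1,\dots,I_n$, and let $M^{(n)}_{ij}$ be the mean of $A$ over $I_i\times I_j$. This matrix is skew-symmetric, has rank at most $r$, and has entries of magnitude at most $\frac54$. For $i<j$ we have $y-x\ge1/n$ on at least half of $I_i\times I_j$, so $M^{(n)}_{ij}\ge\frac38n^{-\theta}$.

As step functions, the matrices $\mathbf M^{(n)}$ converge to $A$ in $L^2$. So the singular values of $\mathbf M^{(n)}/n$ converge to those of the integral operator with kernel $A$. For large $n$, the rank is therefore exactly $r$, and $\kappa$ and $1/\Sigma_{\min}$ are bounded independently of $n$.

Write $\mathbf M^{(n)}=\mathbf U\mathbf\Sigma\mathbf V^\top$ with $\mathbf U^\top\mathbf U=\mathbf V^\top\mathbf V=n\mathbf I$. From $\mathbf M^{(n)}\mathbf V=n\mathbf U\mathbf\Sigma$ and the Cauchy–Schwarz inequality, every entry of $\mathbf U$ has magnitude at most $5/(4\Sigma_{\min})$. The same holds for $\mathbf V$. So $\mu_0$ and $\mu_1$ are bounded.

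Finally, $\mathbf P=\psi_{\mathrm{logit}}^{-1}(\mathbf M^{(n)})$ is transitive and has $L$ and $1/P_{\min}$ bounded. The conditions thus hold with $m=O(n\log n)$ and $K=O(n^{2\theta}\log n)$. ■
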